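# ON DUALITY AND THE METHOD OF MULTIPLIERS IN BANACH SPACES USING SHIFTED PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask in which Banach constraint spaces the shifted-penalty augmented Lagrangian of Khanh, Nuong and Théra can be made to work by a choice of equivalent norm. The associated method of multipliers, with exact minimization and constant penalty, can be made asymptotically feasible and optimal for all convex problems with a Lagrange multiplier if and only if the space is superreflexive. Strong duality for all nonconvex problems that are globally stable of degree two in Rockafellar's sense forces the dual cone to have martingale type 2. For equality constraints, and for the positive cone of a Banach lattice of finite cotype, it can be achieved if and only if the space has an equivalent 2-uniformly convex norm. For inequality constraints in $L_s[0,1]$ it can be achieved exactly when $1<s\le2$ or $s=\infty$.

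**Keywords :** augmented Lagrangian, shifted penalty, vector optimization, stability of degree 2, method of multipliers, superreflexivity, martingale type.

**AMS subject classification :** 90C48, 90C26, 90C29, 46B03.

## 1 Introduction

Let $M$ be a closed convex cone in a real Banach space $Z$, and let $F$ and $G$ map a set $X$ into an ordered topological vector space and into $Z$, respectively. We are concerned with the problem

$$\min F(x)\quad\text{subject to}\quad G(x)\in-M. \tag{$\mathcal P$}$$

Its positively proper minimizers are the minimizers of the scalarizations $f=\langle\lambda,F\rangle$ with $\lambda$ strictly positive. To study them, Khanh, Nuong and Théra [17] introduced the Lagrangian

$$L(x,\zeta,w)=f(x)+\frac\zeta2\operatorname{dist}(G(x)+w,-M)^2-\frac\zeta2\|w\|^2 .$$

(Their variable $z$ is our $-w$.) The dual variable is a shift $w\in Z$, as in the work of Powell [20] and of Wierzbicki and Kurcyusz [23].

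In a Hilbert space a shift is a multiplier, and this has two consequences. The dual problem is solved without gap whenever the value function is supported from below by a quadratic [21], [23]. For convex problems with a multiplier, updating the shift gives a convergent method with a constant penalty [22]. Beyond Hilbert spaces, three lines of work are relevant.

- In [17] strong duality is characterized by a stability condition that is itself written with shifts. It is not compared with Rockafellar's condition, and no algorithm is studied.

- Other Lagrangians keep the multipliers in $Z^*$, or embed $Z$ in a Hilbert space. See [16] and the recent general theory in [7], [8].

- Multiplier methods are related to Bregman proximal methods [5], [9]. These have been analysed in Banach spaces under sufficient conditions such as total or uniform convexity [4], [13].

The norm matters even in the plane.

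**Example :** Give $X=Z=\mathbb R^2$ the $\ell_4$ norm, and take $M=\{0\}$, $G(x)=x$ and $f(x)=-x_1-x_2^2$. If $0$ minimized $L(\cdot,\zeta,w)$, stationarity would give $\zeta w=(1,0)$. But then $L((0,t),\zeta,w)=-t^2+O(t^4)$. So there is no saddle point, although there is one for the Euclidean norm.

The user may choose the norm, so the real question is whether a good equivalent norm exists. We prove the following.

- The method of multipliers converges for all convex problems with a multiplier, under some equivalent norm, exactly when $Z$ is superreflexive (Theorem 3). No rate and no uniformity over problems is assumed. For every norm on a non-superreflexive space we construct a single problem on which the constraint violation does not tend to zero.

- For an arbitrary cone, strong duality under Rockafellar's condition forces a martingale inequality in the dual cone (Theorem 1).

- For equality constraints, and for positive cones of lattices of finite cotype, a norm giving this strong duality exists exactly when $Z$ has an equivalent 2-uniformly convex norm (Theorem 2).

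The sufficiency parts, collected in Section 2, adapt familiar arguments. The contribution lies in the converses. The closest geometric result is that of Deville, Godefroy and Zizler [6], who pass from pointwise to uniform smoothness of power type in spaces with the Radon–Nikodým property. It would suffice for the case $M=\{0\}$ of Theorem 2. In Theorem 1, smoothness is known only relative to a cone and nothing is assumed about the space.

We do not decide whether the condition of Theorem 1 is sufficient for a general cone, nor do we describe all the individual norms for which the method converges.

## 2 Augmented Lagrangian

Write $B_Z$ for the closed unit ball and $M^*=\{\mu\in Z^*\mid \mu\ge0\text{ on }M\}$. Put $q(w)=\frac12\|w\|^2$ and $q^*(\nu)=\frac12\|\nu\|^2$, and let $J=\partial q$ be the duality mapping. Set

$$D(\nu,w)=q^*(\nu)+q(w)-\langle\nu,w\rangle=\tfrac12(\|\nu\|-\|w\|)^2+\big(\|\nu\|\|w\|-\langle\nu,w\rangle\big).$$

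The weight $\lambda$ is fixed from now on, and all counterexamples will be scalar. The value function and the dual function are

$$p(u)=\inf\{f(x)\mid u\in G(x)+M\},$$

$$\Theta(\zeta,w)=\inf_xL(x,\zeta,w)=\inf_u\{p(u)+\zeta q(w+u)-\zeta q(w)\}\le p(0),$$

where $\zeta>0$. Note that $p(u+m)\le p(u)$ for $m\in M$.

We call the problem *R-stable* if $p(0)$ is finite and there are $\mu\in Z^*$ and $r\ge0$ with

$$p(u)+\langle\mu,u\rangle+\frac r2\|u\|^2\ge p(0)\qquad\forall u\in Z. \tag{1}$$

This is the global form of Rockafellar's stability of degree 2 [21]. It is unaffected by renorming. When $r=0$, $\mu$ is a *Lagrange multiplier*.

We say that *strong duality* holds if $\Theta(\zeta,w)=p(0)$ for some $(\zeta,w)$. This is the property g.s.2 of [17]. If $\bar x$ solves the scalarized problem, it makes $F(\bar x)$ feasible for the vector dual of [17], and hence maximal for that dual by weak duality.

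**Remark :** The argument before Theorem 5 of [17] concludes that the zero shift suffices. It uses the inequality $\|u-z\|^2\le\|u\|^2+\|z\|^2$, which is false, and $p(u)=-u$ on $\mathbb R$ shows that shifts are needed. We do not rely on it.

Fix $\zeta>0$, $\theta\in(0,1]$ and $w_0\in Z$. A *run* of the method of multipliers is an infinite sequence such that

$$(x_k,u_k)\ \text{ minimizes }\ f(x)+\zeta q(w_{k-1}+u)\ \text{ over }\ x\in X,\ u\in G(x)+M,$$

$$w_k=w_{k-1}+\theta u_k .$$

Thus $x_k$ minimizes $L(\cdot,\zeta,w_{k-1})$, and $w_{k-1}+u_k$ is the projection residual denoted $(G(x_k)+w_{k-1})^{M^*}$ in [17]. For $\theta=1$ and $M=\{0\}$ we recover Powell's rule $w_k=w_{k-1}+G(x_k)$.

The run *converges* if $u_k\to0$ and $f(x_k)\to p(0)$. In that case $\operatorname{dist}(G(x_k),-M)\to0$. Solvability of the subproblems is part of the definition of a run.

**Lemma 1** *Under (1), every run satisfies*

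$$D(\mu/\zeta,\,w_{k-1}+u_k)\le D(\mu/\zeta,\,w_{k-1})+\frac r{2\zeta}\|u_k\|^2 .$$

*It converges if $(w_k)$ is bounded and $u_k\to0$.*

**Proof -** Both assertions follow from

$$p(0)-\langle\mu,u_k\rangle-\tfrac r2\|u_k\|^2\le f(x_k)\le p(0)+\zeta q(w_{k-1})-\zeta q(w_{k-1}+u_k).$$

The first inequality is (1), and the second is a comparison with $u=0$. □

The norm is *2-uniformly convex* if, for some $c>0$,

$$q\Big(\frac{a+b}2\Big)\le\frac{q(a)+q(b)}2-\frac c8\|a-b\|^2\qquad\forall a,b\in Z. \tag{2}$$

Equivalently, its modulus of convexity is of power type 2 [19].

**Proposition 1** *Assume (1) and (2), and let $\zeta>2r/c$. Then $\Theta(\zeta,w)=p(0)$ for some $w$, and every run with $\theta=\frac12$ converges.*

**Proof -** The space is reflexive, so $\mu/\zeta\in Jw$ for some $w$. Combining (2) with the subgradient inequality at $w$, evaluated at $w+u/2$, gives

$$\zeta q(w+u)-\zeta q(w)\ge\langle\mu,u\rangle+\tfrac{\zeta c}4\|u\|^2 .$$

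With (1), this yields $\Theta(\zeta,w)=p(0)$. Next, Lemma 1 and (2) give

$$D(\mu/\zeta,w_k)\le D(\mu/\zeta,w_{k-1})-\Big(\frac c8-\frac r{4\zeta}\Big)\|u_k\|^2 .$$

Hence $(w_k)$ is bounded and $\sum\|u_k\|^2<\infty$. □

A large cone can compensate for a bad space.

**Proposition 2** *Let $T$ be a bounded operator from a 2-uniformly convex Banach space $E$ to $Z$ with $T(E)-M=Z$. Then, for some equivalent norm on $Z$, strong duality holds for all R-stable problems.*

**Proof -** The set $T(B_E)-M$ is convex and absorbing, and it is closed because $B_E$ is weakly compact. So it contains a ball $\rho B_Z$. The equivalent norm

$$|u|=\inf_{v\in E}\{\|v\|+\|u-Tv\|/\rho\}$$

satisfies $|Tv|\le\|v\|$ and $\inf\{\|v\|\mid Tv\in u+M\}\le|u|$.

The function $p\circ T$ satisfies an inequality of the form (1) on $E$. The proof of Proposition 1 gives $\zeta$ and $e\in E$ such that

$$p(T(v-e))+\tfrac\zeta2\|v\|^2\ge p(0)+\tfrac\zeta2\|e\|^2\qquad\forall v\in E.$$

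If $Tv\in Te+u+M$, then $p(u)\ge p(T(v-e))$. Taking the infimum over these $v$ gives $p(u)+\frac\zeta2|Te+u|^2\ge p(0)+\frac\zeta2|Te|^2$. □

This covers every cone with nonempty interior, with $E=\mathbb R$. It also covers the constraint space of the differential game in [17], where finitely many equalities are added to such a cone.

We call the problem *convex* if $X$ is a convex set, $f$ is convex and $G$ is $M$-convex. Then $p$ is convex.

**Proposition 3** *Let $Z$ be uniformly convex. For a convex problem with a Lagrange multiplier, every run with $\theta=1$ converges.*

**Proof -** By Lemma 1, $(w_k)$ is bounded. The sum rule gives $\mu_k\in Jw_k$ such that $u_k$ minimizes $p+\zeta\mu_k$. The minimum $m_k$ is at most $p(0)$, and

$$m_k\le p(u_{k+1})+\zeta\langle\mu_k,u_{k+1}\rangle=m_{k+1}-\zeta\langle\mu_{k+1}-\mu_k,\,w_{k+1}-w_k\rangle .$$

The last pairing is nonnegative, so it is summable. Since $J$ is uniformly monotone on bounded subsets of a uniformly convex space, $u_k\to0$. □

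## 3 Duality

A *dyadic martingale* is a sequence $\mu_k=\mu_{k-1}+\epsilon_kd_k$, where $\mu_0$ is constant, the $\epsilon_k$ are independent symmetric signs, and $d_k$ depends only on $\epsilon_1,\dots,\epsilon_{k-1}$. We say that $M^*$ has *martingale type 2* if there is $C$ such that

$$\mathbb E\|\mu_n\|^2\le C\Big(\|\mu_0\|^2+\sum_{k=1}^n\mathbb E\|d_k\|^2\Big) \tag{3}$$

for all dyadic martingales with values in $M^*$. This property is unaffected by renorming.

**Theorem 1** *Let $Z$ and $M$ be arbitrary. Suppose that each R-stable problem satisfies $\sup_w\Theta(\zeta,w)=p(0)$ for some $\zeta$, which may depend on the problem. Then $M^*$ has martingale type 2.*

**Proof -** Write $\Delta g(\mu,d)=g(\mu+d)+g(\mu-d)-2g(\mu)$.

*Step 1: a pointwise estimate.* Fix $\mu\in M^*$ and take

$$X=Z\times M^*,\qquad f(v,\nu)=\tfrac12\|\nu-\mu\|^2-\langle\nu,v\rangle,\qquad G(v,\nu)=v .$$

Then $p(u)=\inf_{\nu\in M^*}\{\frac12\|\nu-\mu\|^2-\langle\nu,u\rangle\}$. So $p(0)=0$ and (1) holds with $r=1$. Moreover

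$$\Theta(\zeta,w)=\inf_{\nu\in M^*}\Big\{\tfrac12\|\nu-\mu\|^2+\langle\nu,w\rangle-\frac{q^*(\nu)}\zeta-\zeta q(w)\Big\}.$$

Average the values at $\nu=\mu\pm d$ and use $\langle\mu,w\rangle-\zeta q(w)\le q^*(\mu)/\zeta$. The hypothesis gives $\zeta_\mu$ such that

$$\Delta q^*(\mu,d)\le\zeta_\mu\|d\|^2\qquad\text{whenever }\mu\pm d\in M^*. \tag{4}$$

*Step 2: a local uniform estimate.* Call a *cell* any set $U=\{\nu\mid q^*(\nu)<\ell_i(\nu),\ 0\le i\le m\}$, where the $\ell_i$ are affine and weak\* continuous. Cells are bounded. We claim that there are a cell $U$, a point $b\in U\cap M^*$ and a constant $C_1$ such that

$$\Delta q^*(\nu,d)\le C_1\|d\|^2\qquad\text{whenever }\nu\in U\cap(b+M^*),\ \ \nu\pm d\in M^*. \tag{5}$$

Suppose not, and put $b_0=0$, $\ell_0=1$. Assume that $b_{j-1}\in M^*$ lies in the cell defined by $\ell_0,\dots,\ell_{j-1}$. Choose $b_j\in b_{j-1}+M^*$ in that cell, and $d_j$, with $b_j\pm d_j\in M^*$ and $\Delta q^*(b_j,d_j)>j\|d_j\|^2$. The function

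$$\nu\mapsto\tfrac12\big(q^*(\nu+d_j)+q^*(\nu-d_j)-j\|d_j\|^2\big)$$

is convex and weak\* lower semicontinuous, and it exceeds $q^*$ at $b_j$. So it has a weak\* continuous affine minorant $\ell_j$ with $\ell_j(b_j)>q^*(b_j)$, and the induction continues.

The sequence $(b_j)$ is bounded. Let $\mu$ be a weak\* cluster point. For each $j$ we have $\mu\in b_j+M^*$ and $q^*(\mu)\le\ell_j(\mu)$. Hence $\mu\pm d_j\in M^*$ and $\Delta q^*(\mu,d_j)\ge j\|d_j\|^2$. As $d_j\ne0$, this contradicts (4).

*Step 3: a global estimate.* For the cell in (5), put $\psi_i(\mu)=q^*(b+\mu)-\ell_i(b+\mu)$. Choose $\gamma>0$ with $\psi_i(0)\le-2\gamma$ for all $i$, and set

$$\varphi=\min\Big\{\gamma^2,\ \sum_i\big((\psi_i+\gamma)^+\big)^2\Big\}.$$

There are $0<\delta<R$ such that $\varphi(\mu)=0$ for $\|\mu\|\le\delta$ and $\varphi(\mu)=\gamma^2$ for $\|\mu\|\ge R$.

We have $\Delta\varphi(\mu,d)\le C_2\|d\|^2$ whenever $\mu\pm d\in M^*$. This is clear if $\varphi(\mu)=\gamma^2$ or $\|d\|\ge1$. Otherwise $b+\mu\in U\cap(b+M^*)$ and $(\psi_i(\mu)+\gamma)^+\le\gamma$. The bound then follows from (5), the Lipschitz property of the $\psi_i$ on bounded sets, and the inequality $((s+t)^+)^2\le(s^+)^2+2s^+t+t^2$.

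We now homogenize, as in the construction of norms from bump functions [11]:

$$B(\mu)=\int_0^\infty\varphi(\mu/t)\,t\,dt,\qquad\frac{\gamma^2}{2R^2}\|\mu\|^2\le B(\mu)\le\frac{\gamma^2}{2\delta^2}\|\mu\|^2 .$$

Let $\mu\pm d\in M^*$. If $\|d\|\le\|\mu\|$, then $\Delta\varphi(\mu/t,d/t)\le0$ outside the interval $\|\mu\|/R\le t\le2\|\mu\|/\delta$. Thus $\Delta B(\mu,d)\le C_2\log(2R/\delta)\|d\|^2$. If $\|d\|\ge\|\mu\|$, the upper bound on $B$ gives $\Delta B(\mu,d)\le4\gamma^2\delta^{-2}\|d\|^2$.

Consequently $\mathbb EB(\mu_k)\le\mathbb EB(\mu_{k-1})+C_3\mathbb E\|d_k\|^2$ for every dyadic martingale in $M^*$. Summing gives (3). □

**Theorem 2** *Suppose that $M=\{0\}$, or that $Z$ is a Banach lattice of finite cotype and $M$ is its positive cone. The following assertions are equivalent :*

*(i) for some equivalent norm, strong duality holds for all R-stable problems;*

*(ii) for some equivalent norm, each R-stable problem satisfies $\sup_w\Theta(\zeta,w)=p(0)$ for some $\zeta$;*

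*(iii) $Z$ has an equivalent 2-uniformly convex norm.*

The norms in (i) and (ii) need not be lattice norms.

**Proof -** Proposition 1 shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii), so that (3) holds in $M^*$. It suffices to give $Z^*$ an equivalent norm with modulus of smoothness of power type 2. Then $Z$ is reflexive, and (iii) follows by duality.

If $M=\{0\}$, then (3) holds for all dyadic martingales in $Z^*$, and Pisier's renorming theorem [19] gives such a norm.

In the lattice case we use three facts from [18, Sections 1.d and 1.f].

(a) The dual of a lattice of finite cotype is $\varrho$-convex for some $\varrho\in(1,2]$. That is, $\|(\sum|\nu_i|^\varrho)^{1/\varrho}\|\le C_\varrho(\sum\|\nu_i\|^\varrho)^{1/\varrho}$.

(b) A lattice which is not $t$-concave for any finite $t$ contains, for each $n$, disjoint positive vectors 2-equivalent to the unit basis of $\ell_\infty^n$.

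(c) A lattice which is 2-convex and $t$-concave for a finite $t$ has an equivalent norm with modulus of smoothness of power type 2.

In the positive cone of $\ell_\infty(\{-1,1\}^n)$ consider the martingale

$$\mu_k(\omega)=\prod_{i\le k}(1+n^{-2/3}\epsilon_i\omega_i).$$

It has $\|\mu_0\|=1$, $\|\mu_n\|=(1+n^{-2/3})^n\to\infty$ and $\sum\|d_k\|^2\le n^{-1/3}\|\mu_n\|^2$. By (3) and (b), $Z^*$ is therefore $t$-concave for a finite $t$.

By (c), it remains to prove 2-convexity. Let $\nu_1,\dots,\nu_m\in Z^*$ and $g=(\sum|\nu_i|^2)^{1/2}\ne0$. Identify the ideal generated by $g$ with a space $C(\Omega)$, with $g$ corresponding to the constant $1$. Then $\sum\nu_i^2=1$ pointwise. Fix $\delta\in(0,1)$ and $N=\lceil4/\delta\rceil$. Repeat the list $(\nu_i)$ periodically up to length $n=Nm$, and define in $C(\Omega)$

$$\mu_0=\delta,\qquad\mu_k=\mu_{k-1}+\epsilon_k\nu_ky_{k-1},\qquad y_k=\mu_k(1-\mu_k).$$

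Then $0\le\mu_k\le1$ and $|d_k|\le|\nu_k|$. Pointwise,

$$\mathbb Ey_{k-1}-\mathbb Ey_k=\nu_k^2\,\mathbb Ey_{k-1}^2\ge\nu_k^2(\mathbb Ey_n)^2 .$$

Summing gives $N(\mathbb Ey_n)^2\le\delta$, so $\mathbb Ey_n\le\delta/2$. Hence $\mathbb E\mu_n^\varrho\ge\mathbb E\mu_n^2\ge\delta/2$. By (a) and (3),

$$(\delta/2)^{2/\varrho}\|g\|^2\le C_\varrho^2\,\mathbb E\|\mu_n\|^2\le C_\varrho^2C\Big(\delta^2\|g\|^2+N\sum_{i=1}^m\|\nu_i\|^2\Big).$$

Since $\varrho>1$, we can fix $\delta$, independently of the $\nu_i$, so small that the first term on the right is absorbed by the left side. This proves 2-convexity. □

**Corollary 1** *Let $Z=L_s[0,1]$, $1\le s\le\infty$, with its positive cone. There is an equivalent norm giving strong duality for all R-stable problems if and only if $1<s\le2$ or $s=\infty$.*

**Proof -** For $s<\infty$ the lattice has finite cotype, and it has an equivalent 2-uniformly convex norm exactly when $1<s\le2$. For $s=\infty$ the cone has interior points and Proposition 2 applies. □

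In particular, finite cotype cannot be dropped from Theorem 2.

**Remark :** When $M=\{0\}$ and (iii) fails, every equivalent norm fails already for a quadratic program. Take $X=Z\times\mathbb R$, $G(v,t)=v$ and $f(v,t)=\frac12t^2-\langle\mu+td,v\rangle$. If this problem has no gap at penalty $\zeta$, the computation of Step 1 gives $\Delta q^*(\mu,td)\le\zeta t^2$ for all $t$. Suppose that this happens for all $\mu,d$. For fixed $\mu$, the closed convex symmetric sets $\{d\mid\Delta q^*(\mu,td)\le nt^2\ \forall t\}$ then cover $Z^*$. As in [2], Baire's theorem yields (4), and (iii) follows.

## 4 Method of multipliers

In this section $M=\{0\}$ and $\zeta=\theta=1$, unless stated otherwise. The counterexamples have the form

$$\min t\quad\text{subject to}\quad u=0,\qquad(u,t)\in X, \tag{6}$$

where $X\subset Z\times\mathbb R_+$ is closed, bounded and convex, and contains $(0,0)$. The origin solves (6), and $0$ is a Lagrange multiplier.

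We construct the run first and the problem afterwards. A *chain* consists of a point $w_0$ and a finite or infinite sequence of triples $(w_k,\mu_k,h_k)$, $k\ge1$, with $\mu_k\in Jw_k$ and $h_k>0$. Writing $u_k=w_k-w_{k-1}$, we require the affine functions

$$A_k(\nu)=h_k-\langle\nu-\mu_k,u_k\rangle$$

to satisfy

$$A_k(0)\le0,\qquad A_k(\mu_l)\le h_l\qquad\text{for all }k,l. \tag{7}$$

Since $q(w_k)-q(w_{k-1})\le\langle\mu_k,u_k\rangle=A_k(0)-h_k$, the norms $\|w_k\|=\|\mu_k\|$ do not increase.

**Lemma 2** *The points $w_k$ of an infinite chain are the shifts of a run for a problem (6).*

**Proof -** Let $t_k=-A_k(0)\in[0,2\|w_0\|^2]$, and let $X$ be the closed convex hull of $(0,0)$ and the points $(u_k,t_k)$. We have $t_k+\langle\mu_l,u_k\rangle=-A_k(\mu_l)\ge-h_l$, with equality for $k=l$. So $(u_l,t_l)$ minimizes $t+\langle\mu_l,u\rangle$ on $X$. Hence, for $(u,t)\in X$,

$$t+q(w_{l-1}+u)\ge t+q(w_l)+\langle\mu_l,u-u_l\rangle\ge t_l+q(w_l).\qquad\square$$

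Long steps will be made inside thin slices of the ball, while the multipliers move down a ray. Fix a unit functional $\alpha$, and numbers $0<\tau\le1\le\sigma'<s_0\le2$ and $\gamma\ge0$. Put

$$S(\delta)=\{c\in B_Z\mid\langle\alpha,c\rangle\ge1-\delta\},$$

$$\chi(s)=\tfrac\tau2\big((s-\sigma')^+\big)^2,\qquad s_i=\sigma'+(1+\tau)^{-i}(s_0-\sigma').$$

Then $s_{i-1}-s_i=\chi'(s_i)\le\tau$.

Let $c\in S(\delta)$ with $0<\delta\le1$. Since $D(s_i\alpha,s_ic)\le4\delta$, the Brøndsted–Rockafellar theorem [3] gives $w$ and $\mu\in Jw$ with

$$\|w-s_ic\|\le2\sqrt\delta,\qquad\|\mu-s_i\alpha\|\le2\sqrt\delta .$$

We call $(w,\mu,\chi(s_i)+\gamma)$ a *radial triple of index $i$ at $c$*.

Suppose that the preceding point $w'$ satisfies $\|w'\|\le4$ and $\langle\alpha,w'\rangle=s_{i-1}+O(\sqrt\delta)$. Here and below, the constants in $O(\cdot)$ are absolute. For $0\le s\le2$, the affine function $A$ of the triple then satisfies

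$$\begin{aligned}A(s\alpha)&=\gamma+\chi(s_i)+\chi'(s_i)(s-s_i)+O(\sqrt\delta)\\&\le\chi(s)+\gamma-\tfrac\tau2\big(\max\{s,\sigma'\}-s_i\big)^2+O(\sqrt\delta).\end{aligned} \tag{8}$$

**Lemma 3** *If $Z$ is not reflexive, it contains an infinite chain with $\liminf\|u_k\|>0$.*

**Proof -** By James' theorem [14], some unit functional $\alpha$ does not attain its norm. Its slices $S(\delta)$ have empty intersection, so their diameters are bounded away from zero. Thus there is $\varepsilon_0>0$ such that, for any positive $\delta_i$, we can choose $c_i\in S(\delta_i)$ with $\|c_i-c_{i-1}\|\ge\varepsilon_0$.

Take $\tau=\sigma'=1$, $s_0=2$, $\gamma=0$ and $\sqrt{\delta_i}=\varepsilon4^{-i}$. Put $w_0=2c_0$, and for $i\ge1$ take a radial triple of index $i$ at $c_i$. Since $s_i=1+2^{-i}$, (8) gives, for $l\ne i$,

$$A_i(0)\le\big(-\tfrac12+O(\varepsilon)\big)4^{-i},\qquad A_i(\mu_l)\le h_l+\big(-\tfrac18+O(\varepsilon)\big)4^{-\min\{i,l\}} .$$

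So (7) holds for small $\varepsilon$, and $\liminf\|u_i\|\ge\varepsilon_0$. □

In a reflexive space, the slices of each single functional may shrink to a point. The run must then visit infinitely many different wide slices. These are supplied by the following property.

**(F)** *There is $\varepsilon_0>0$ such that, for all finite dimensional subspaces $E\subset Z$ and $V_0\subset Z^*$ and all $\delta>0$, there are a unit functional $\alpha\in E^\perp$ and points $a,b$ of its slice $S(\delta)$ with $\|a-b\|\ge\varepsilon_0$ and $|a-b|_0\le\delta$.*

Here $|u|_0=\sup\{\langle\nu,u\rangle\mid\nu\in V_0,\ \|\nu\|\le1\}$.

A finite chain of length $n\ge0$ is *good* if $\|w_0\|=2$ and there is $\xi\in Z^*$ with

$$\|\xi\|\le2,\qquad A_k(\xi)\le0\ \ (1\le k\le n),\qquad\|\xi\|-\sqrt{2D(\xi,w_n)}>1 .$$

The next lemma is the main step. We turn the multiplier from $\xi$ to a new direction with little loss of norm, walk slowly across its slice, and then jump. Slow rotation into new directions comes from the Hilbert space examples of Baillon [1] and Güler [12]. Here it is carried out for an arbitrary norm, with constants independent of the new direction.

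**Lemma 4** *Let $Z$ be reflexive and satisfy (F). Every good chain extends to a longer good chain whose last step has norm at least $\varepsilon_0/2$.*

**Proof -** *Step 1: preparation.* Put $\sigma=\|\xi\|$ and $V_0=\operatorname{span}\{\xi,\mu_1,\dots,\mu_n\}$. Choose a finite dimensional $E\subset Z$ containing $w_0,\dots,w_n$ and a unit vector at which $\xi$ attains its norm, so large that $\|\nu\|\le2\|\nu|_E\|$ on $V_0$.

Let $\alpha_m,a_m,b_m$ be given by (F) with $\delta=1/m$, and let $S_m(\cdot)$ be the slices of $\alpha_m$. The images of the sets $S_m(1/i)$ in $V_0^*$ are nonempty compact subsets of the unit ball. After passing to a subsequence, they converge in the Hausdorff metric as $m\to\infty$, for each $i$. Their limits decrease with $i$, and so converge to their intersection. Hence each $\varepsilon>0$ has an $\eta(\varepsilon)>0$ such that

$$\begin{gathered}\text{for every }\delta>0\text{ and all large }m,\text{ each point of }S_m(\eta(\varepsilon))\\ \text{is within }|\cdot|_0\text{-distance }\varepsilon\text{ of a point of }S_m(\delta).\end{gathered} \tag{9}$$

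Choose constants in the following order. None depends on $m$.

1. Take $\kappa>0$ and an integer $N\ge2$ with $\sigma-\sqrt{2D(\xi,w_n)+300/N}>1+4\kappa$. Put $\sigma'=1+2\kappa$.
2. Put $\beta_0=\frac13\min\{1,h_1,\dots,h_n\}$. For $0\le j<N$, put $\eta_j=N^{-2}$ and $\beta_{j+1}=\eta_j\beta_j/8$.
3. Put $\varepsilon=\min\{\beta_N/30,\varepsilon_0/4\}$, $\eta_N=\frac14\min\{\kappa,\varepsilon,\eta(\varepsilon)\}$ and $\tau=\beta_{N+1}=\eta_N\beta_N/8$.
4. Take an integer $I\ge3$ with $2/(I-2)\le\varepsilon$ and $(1+\tau)^{-I}\le\kappa$. Put $\omega=\tau\kappa(1+\tau)^{-I}$ and $\gamma=\tau\omega^2/4$.
5. Take $\delta>0$ so small that every term $O(\sqrt\delta)$ in Step 4 is less than $\min\{\gamma,\varepsilon,\kappa^2\}$.

Finally fix $m\ge\max\{1/\delta,1/\varepsilon\}$ so large that (9) applies, and drop the index $m$. Put $V=V_0+\mathbb R\alpha$. If $\nu=\nu_0+t\alpha$ with $\nu_0\in V_0$, then $\nu=\nu_0$ on $E$. So $\|\nu_0\|\le2\|\nu\|$ and $|t|\le3\|\nu\|$, which gives

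$$|\langle\nu,u\rangle|\le\big(2|u|_0+3|\langle\alpha,u\rangle|\big)\|\nu\|\qquad(\nu\in V,\ u\in Z). \tag{10}$$

*Step 2: rotation.* For $t\in\mathbb R$ put $e(t)=(1-t)\xi/\sigma+t\alpha$ and $\rho(t)=\|e(t)\|$. The function $\rho$ is convex and 2-Lipschitz. On $[0,1]$,

$$1\ge\rho(t)\ge\max\{1-t,\,2t-1\}\ge\tfrac13,$$

where the bound $1-t$ comes from evaluating at the norming vector of $\xi$. For $t\in[0,1]$ put $\nu(t)=\sigma e(t)/\rho(t)$. Since $\alpha$ annihilates $u_1,\dots,u_n$, we have for $k\le n$

$$A_k(s\alpha)=A_k(0)\le0,\qquad A_k(\nu(t))=A_k\Big(\frac{1-t}{\rho(t)}\,\xi\Big)\le0 .$$

Let $\Gamma_j$ be the convex cone generated by $e(j/N)$ and $\alpha$. In particular $\Gamma_N=\mathbb R_+\alpha$. Define a convex function on $V$ by

$$h(\nu)=\max\Big\{A_1(\nu),\dots,A_n(\nu),\ \chi(\|\nu\|)+\max_{0\le j\le N}\beta_j\operatorname{dist}(\nu,\Gamma_j)\Big\}.$$

The choice of $\beta_0$ gives $h(\mu_k)=h_k$ for $k\le n$. Also $h(s\alpha)=\chi(s)$ for $s\ge0$, and

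$$h(\nu(t))\le2\beta_{j+1}+\tau/2\le\eta_j\beta_j/2\qquad(j/N\le t\le1,\ \ 0\le j\le N). \tag{11}$$

For $k>n$, let $\mu_k$ minimize $h+D(\cdot,w_{k-1})$ on $V$, and put $h_k=h(\mu_k)\ge0$. By the sum rule there is $y\in\partial(q^*|_V)(\mu_k)$ with $w_{k-1}|_V-y\in\partial h(\mu_k)$. Extend $y$, with the same norm, to $w_k\in Z^{**}=Z$. Then $\mu_k\in Jw_k$ and $A_k\le h$ on $V$.

Thus (7) persists and the norms do not increase. Positivity of the new $h_k$ is checked in Step 3. Since $q(w_k)-q(w_{k-1})\le\langle\mu_k,u_k\rangle$, we also obtain the usual Bregman proximal inequality [5]

$$D(\nu,w_k)\le D(\nu,w_{k-1})+h(\nu)-h_k\qquad(\nu\in V). \tag{12}$$

Perform these steps in phases $j=0,\dots,N$. Phase $j$ ends with its first step for which $h_k\le\eta_j\beta_j$. By (11) and (12), every earlier step of the phase lowers $D(\nu(t),\cdot)$ by at least $\eta_j\beta_j/2$, for each $t\in[j/N,1]$. So the phase is finite. If $v_j$ is its last point and $v_{-1}=w_n$, then

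$$D(\nu(t),v_j)\le D(\nu(t),v_{j-1})+N^{-2}\qquad(j/N\le t\le1). \tag{13}$$

*Step 3: the rotation loses little norm.* Put $r_j=\frac12(\sigma-\|v_j\|)^2$. By (13) with $t=0$, we have $r_0\le D(\xi,w_n)+N^{-2}$.

Suppose that $\|v_j\|\ge1$, and consider the nonnegative convex function

$$\psi(t)=\|v_j\|\rho(t)-\langle e(t),v_j\rangle\qquad(t\in\mathbb R).$$

The stopping rule shows that some element of $Jv_j$ is within $\eta_j$ of a point $\tilde\nu\in\Gamma_j$. Then $\|\tilde\nu\|\|v_j\|-\langle\tilde\nu,v_j\rangle\le2\eta_j\|v_j\|$ and $\|\tilde\nu\|\ge\|v_j\|/2$. Therefore

$$\psi(t^*)\le4\eta_j\quad\text{for some }t^*\in[j/N,1]. \tag{14}$$

Let $j<N$ and $t_\pm=(j\pm1)/N$. Using right derivatives, put $\pi_j=\rho'(t_+)-\rho'(t_-)\ge0$. Since $\psi\ge0$, convexity gives $\psi'(t_-)\le N\psi(t^*)$. Hence $\psi'(t_+)\le N\psi(t^*)+2\pi_j$. If $t^*<t_+$, it follows that $\psi(t_+)\le2\psi(t^*)+2\pi_j/N$. In all cases $t=\max\{t^*,t_+\}$ satisfies

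$$\psi(t)\le8N^{-2}+2\pi_j/N .$$

For this $t$ we have $D(\nu(t),v_j)=r_j+\sigma\psi(t)/\rho(t)\le r_j+6\psi(t)$. Applying (13) to phase $j+1$ gives

$$r_{j+1}\le r_j+49N^{-2}+12\pi_j/N .$$

As $|\rho'|\le2$, we have $\sum_j\pi_j\le8$. Induction and the choice of $N$ now give

$$r_j\le D(\xi,w_n)+150/N,\qquad\|v_j\|>1+4\kappa\qquad(0\le j\le N).$$

In particular, every new $h_k$ is at least $\chi(\|w_k\|)>0$. We have obtained a chain of some length $n'$, with $w_{n'}=v_N$. Put $s_0=\langle\alpha,v_N\rangle$ and $c_0=v_N/\|v_N\|$. By (14) with $j=N$,

$$\sigma'+\kappa\le\|v_N\|-4\eta_N\le s_0\le\|v_N\|\le2,\qquad c_0\in S(\eta(\varepsilon)).$$

*Step 4: the walk and the jump.* By (9), choose $c_1\in S(\delta)$ with $|c_1-c_0|_0\le\varepsilon$. Let $c_1,\dots,c_{I-1}=a$ be equally spaced on a segment, and put $c_I=b$. For $1\le i\le I$ we then have $c_i\in S(\delta)$ and $|c_i-c_{i-1}|_0\le\varepsilon$.

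Append a radial triple of index $i$ at $c_i$ in position $n'+i$, for $i=1,\dots,I$. Call these triples *new* and the first $n'$ triples *old*. Since $\tau\le\varepsilon$ and $\|v_N-s_0c_0\|\le\varepsilon$, each new step $u$ satisfies

$$|u|_0\le4\varepsilon+O(\sqrt\delta),\qquad|\langle\alpha,u\rangle|\le\varepsilon+O(\sqrt\delta).$$

By (10), its norm as a functional on $V$ is at most $11\varepsilon+O(\sqrt\delta)\le\beta_N/2$.

The numbers $s_0>s_1>\dots>s_I>\sigma'$ are at least $\omega$ apart. So (8) gives

$$A_{n'+i}(s\alpha)\le\chi(s)-\gamma+O(\sqrt\delta)\le\chi(s) \tag{15}$$

if $s\in[0,\sigma']\cup[s_0,2]$, or if $s=s_l$ with $1\le l\le I$, $l\ne i$. We check (7).

- *New functions at zero.* This is (15) with $s=0$.

- *New functions at new points.* For $l\ne i$, (15) gives $A_{n'+i}(\mu_{n'+l})\le\chi(s_l)+O(\sqrt\delta)\le h_{n'+l}$.

- *Old functions at new points.* For $k\le n'$ we have $A_k\le h$ on $V$ and $\|u_k\|\le4$. So $A_k(\mu_{n'+i})\le\chi(s_i)+O(\sqrt\delta)\le h_{n'+i}$.

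- *New functions at old points.* Let $k\le n'$ and $s=\|\mu_k\|\in[s_0,2]$. Then $\|\mu_k-s\alpha\|\le2\operatorname{dist}(\mu_k,\Gamma_N)$. By (15) and the bound on the new steps,
$$A_{n'+i}(\mu_k)\le\chi(\|\mu_k\|)+\beta_N\operatorname{dist}(\mu_k,\Gamma_N)\le h(\mu_k)=h_k .$$

So we have a chain. All its functions are nonpositive at $\xi'=\sigma'\alpha$, the old ones because $h(\xi')=0$ and the new ones by (15). Also $s_I-\sigma'\le\kappa$, so

$$D(\xi',w_{n'+I})\le\tfrac12\kappa^2+O(\sqrt\delta)<2\kappa^2 .$$

Hence the chain is good. Its last step has norm at least $\|a-b\|-\tau-O(\sqrt\delta)\ge\varepsilon_0/2$. □

**Theorem 3** *For a Banach space $Z$, the following assertions are equivalent :*

*(i) $Z$ is superreflexive;*

*(ii) for some equivalent norm, every run with $\theta=1$ converges, for every closed convex cone $M$, every $\zeta>0$ and every convex problem with a Lagrange multiplier;*

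*(iii) for some equivalent norm, the constraint violation tends to zero along every run with $\zeta=\theta=1$ for every problem (6).*

**Proof -** A superreflexive space has an equivalent uniformly convex norm [10]. So (i) implies (ii) by Proposition 3, and (ii) clearly implies (iii).

Suppose that $Z$ is not superreflexive, and fix any equivalent norm. By Lemma 2, it suffices to find an infinite chain whose steps do not tend to zero. By Lemma 3, we may assume that $Z$ is reflexive.

We verify (F) with $\varepsilon_0=\frac12$. Let $E$, $V_0$ and $\delta\le\frac12$ be given. The quotient $Z/E$ is not superreflexive. By James' characterization [15], for each $N$ there are $z_1,\dots,z_N$ in its unit ball and $g_1,\dots,g_N$ in the unit ball of $E^\perp$ such that

$$\langle g_i,z_j\rangle=1-\delta\ \ (i\le j),\qquad\langle g_i,z_j\rangle=0\ \ (i>j).$$

Lift the $z_j$ to $B_Z$. The lifts are at least $\frac12$ apart and lie in the slice $S(\delta)$ of $\alpha=g_1/\|g_1\|$. Since $V_0$ is finite dimensional, two of them are within $|\cdot|_0$-distance $\delta$ when $N$ is large. This proves (F).

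Any $w_0$ of norm 2 is a good chain of length zero, with $\xi\in Jw_0$. Repeated use of Lemma 4 gives an infinite chain with $\|u_k\|\ge\frac14$ for infinitely many $k$. □

**Remark :** The theorem concerns the iterates themselves. For a convex problem with a multiplier in any Banach space, Lemma 1 bounds the shifts when $\theta=1$. So $\frac1n\sum_{k\le n}u_k=(w_n-w_0)/n\to0$, and the averages of the $x_k$ are always asymptotically feasible (compare [24]).

**Example** (Uniformity is essential) **:** Let $Z=\ell_2(W)$ with its natural norm. We claim that this norm has the property in Theorem 3(ii) if and only if $W$ is uniformly convex.

If $W$ is uniformly convex, so is $Z$, and Proposition 3 applies. If $W$ is not reflexive, Lemmas 2 and 3 apply. In the remaining case, the ball of $W$ has arbitrarily thin slices containing two points a fixed distance apart. Place such a functional and such a pair in a distant coordinate. The difference of the pair is then small on $V_0$, and the functional is close to a unit element of $E^\perp$. So (F) holds, and Lemmas 2 and 4 give a run that does not converge.

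Take for $W$ the $\ell_2$-sum of the planes $(\mathbb R^2,\|\cdot\|_n)$, $n\ge2$. Then $Z$ is strictly convex, smooth and isomorphic to a Hilbert space. Every subproblem for (6) has exactly one solution, and yet the method fails.
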